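# How Many Distances Does Metric Correlation Clustering Need?

Claude

*Autonomous unpublished manuscript*

Gionis, Mannila and Tsaparas reduce clustering aggregation to correlation clustering under the triangle inequality. They give a deterministic 3-approximation, Balls, and a Sampling heuristic that avoids reading all distances. We show how far these results can be improved when few distances are read. First, the factor 3 is optimal among deterministic algorithms that read one row of the distance matrix per output cluster. Second, Sampling can lose a factor $\Omega(\sqrt s/\log s)$ with a sample of size $s=o(n)$, even if it clusters the sample optimally. Third, we consider arbitrary deterministic algorithms on $n$ objects that are allowed a small additive error $\varepsilon n^2$. For every ratio $\rho\ge1$ outside $[3,4)$, exactly $\Theta(n^{1+1/h})$ distances are needed, where $h=\lfloor(\rho+1)/2\rfloor$. The lower bounds concern general metric instances, not only those that come from input clusterings.

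Additional Key Words and Phrases: Correlation clustering, Clustering aggregation, Query complexity, Lower bounds

## 1. INTRODUCTION

In metric correlation clustering we are given distances $X_{vw}\in[0,1]$ that obey the triangle inequality. A clustering pays $X_{vw}$ for a pair that it merges and $1-X_{vw}$ for a pair that it cuts. Gionis et al. [2007] obtain such instances from clustering aggregation. They identify the quadratic size of the matrix as the obstacle to handling large datasets, and they stress that their guarantee for Balls holds in the worst case, rather than in expectation. In this paper we ask which worst-case guarantees remain possible when most of the matrix is not read.

As an example, suppose that a deterministic algorithm reads $o(n^2)$ distances and finds them all equal to $1/2$. The unread distances may all be $1$. The optimum is then negligible, so the algorithm has to cut almost every pair. But the unread distances may also all be $1/4$, and then cutting costs three times as much as merging. Thus the factor 3 of Balls is also a barrier for subquadratic deterministic algorithms.

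Our results are the following.

—No deterministic algorithm that repeatedly picks a center, reads its row, and removes a cluster containing it has ratio below 3 (Theorem 1). Balls is therefore optimal in this class.

—For large sample sizes $s=o(n)$, there are metric instances on which Sampling, with an exact solver, has ratio $\Omega(\sqrt s/\log s)$ (Theorem 2).

—With a sufficiently small additive error $\varepsilon n^2$, any deterministic ratio below $2h-1$ requires $\Omega(n^{1+1/(h-1)})$ queries (Theorem 3). This is a short deduction from an adversary that Eskenazis et al. [2026] built for the average distance.

—Our main technical result is that this bound is the true limit. For any fixed $\varepsilon>0$, a deterministic polynomial-time algorithm with $O(n^{1+1/h})$ queries achieves ratio $2h-1$ for every $h\ge3$, and ratio 4 for $h=2$ (Theorem 4).

For small $\varepsilon$, the last two results give the following deterministic query complexities. The interval $[3,4)$ is the one case that we do not settle.

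| ratio | $[1,3)$ | $[3,4)$ | $[4,5)$ | $[5,7)$ | $[2h-1,2h+1)$, $h\ge 3$ |
|---|---|---|---|---|---|
| queries | $\Theta(n^2)$ | $\Omega(n^{3/2})$ | $\Theta(n^{3/2})$ | $\Theta(n^{4/3})$ | $\Theta(n^{1+1/h})$ |

Section 2 defines the model, Section 3 describes the algorithms, and Section 4 contains the proofs. Related work is discussed in Section 5, and we conclude in Section 6.

## 2. DESCRIPTION OF THE FRAMEWORK

Let $V$ be a set of $n$ objects. Distinct objects may be at distance zero. For $A\subseteq V$ let $\mu(A)=|A|/n$. For a function $f$ on ordered pairs and a set $M$ of pairs, let $f[M]=n^{-2}\sum_{(v,w)\in M}f_{vw}$. We write
$$f[A,B]=f[A\times B],\qquad f(A,B)=\frac{f[A,B]}{\mu(A)\mu(B)},$$
so square brackets denote normalized sums and round brackets denote averages.

**Problem 1 (Metric correlation clustering).** *Given query access to a metric $X$ on $V$ with values in $[0,1]$, find a partition $\mathcal C$ that minimizes*
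$$d(\mathcal C)=X[\text{merged pairs}]+(1-X)[\text{cut pairs}].$$

Costs are thus divided by $n^2$. An algorithm is a *$(\rho,\varepsilon)$-approximation* if it always returns $\mathcal C$ with $d(\mathcal C)\le\rho\cdot\mathrm{OPT}+\varepsilon$. The additive term is needed for sublinear algorithms: if all answers are 1, a single unread pair at distance 0 makes the ratio infinite.

## 3. ALGORITHMS

**Carving algorithms:** In each round, a *carving algorithm* picks a remaining object as center, reads its distances to the remaining objects, and removes a cluster that contains the center. Its choices may depend on everything read so far. Balls, with the centers taken in any fixed order, is a carving algorithm of ratio 3 [Gionis et al. 2007, Theorem 2].

**The Sampling algorithm:** The algorithm clusters a uniform sample of $s$ objects. Every other object $v$ is compared with the sample only. It joins the sample cluster $C$ that maximizes $\sum_{w\in C}(1-2X_{vw})$ if this value is positive, and otherwise becomes a singleton. Finally the singletons are clustered among themselves. We let the algorithm cluster the sample optimally.

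**The Hedge algorithm:** Suppose that all distances read inside a cluster equal $q$. The unread ones may be as small as $q/2$, or as large as $hq$ if typical pairs are $h$ queries apart. At $q=2/(2h+1)$, keeping the cluster and dissolving it both risk a factor $2h$. To reach $2h-1$, our algorithm cuts such a cluster into equal parts, although the data do not distinguish the parts.

The parameters are integers $h\ge2$, $L\ge3$ and $t\ge4$. Set
$$\delta=1/L,\qquad g=\begin{cases}5/2&\text{if }h=2,\\ h&\text{if }h\ge3.\end{cases}$$
The target ratio is $2g-1$. Instances with $n<t$ are read in full and solved exactly.

For all $n$ and $k\ge3$, there is a sum of $k$ permutation matrices of order $n$ whose nontrivial singular values are at most $2\sqrt{k-1}$ [Marcus et al. 2015]. It can be found in polynomial time [Cohen 2016]. Symmetrizing and scaling gives a symmetric doubly stochastic matrix $N$, supported on at most $kn$ unordered pairs, with
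$$\|N-J/n\|\le\lambda:=2/\sqrt k,$$
where $J$ is the all-ones matrix. Take $k=\lceil tn^{1/h}\rceil$. The algorithm has four steps.

1. Query the support of $N$. Put $Q_{vw}=nN_{vw}X_{vw}$ and $G=1-gQ$.
2. Find a partition $\mathcal P$ whose *gain* $\sum_{S\in\mathcal P}G[S,S]$ is within $O(1/t+\lambda)$ of the maximum.
3. Call $S\in\mathcal P$ *large* if $\mu(S)\ge\delta$. Cut the union $D$ of the other clusters into $L$ equal parts.
4. For each large $S$, let $q=Q(S,S)$ and $y=1-gq$. If $h=2$ or $y\ge1/(2g-2)$, set $K=1$. Otherwise let $K$ be the largest integer at most $L$ with $Ky\le1-q$. Cut $S$ into $K$ equal parts $S^1,\dots,S^K$ with $\sum_iQ[S^i,S^i]\le Q[S,S]/K$.

The output consists of the parts formed in Steps 3 and 4. "Equal" means that sizes differ by at most one. A random equal partition meets the condition of Step 4 in expectation, so the method of conditional expectations finds a suitable one.

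**Observation 1.** *If $K$ is not set to 1, then $K\ge3$, and $\theta=1/K$ satisfies $y\le\theta(1-q)$ and $\theta\le\max\{2y,\delta\}$.*

*Proof.* Here $g\ge3$ and $1-q=(g-1+y)/g$. The condition $3y\le1-q$ reads $(3g-1)y\le g-1$, which follows from $y<1/(2g-2)$. If $K<L$, then $y>0$ and $(K+1)y>1-q\ge2/3$. Hence $\theta\le\frac43\cdot\frac1{K+1}\le2y$. □

Step 2 takes polynomial time for fixed $h$ and $t$, by a low-rank argument in the style of Frieze and Kannan [1999]. The entrywise product $N\circ X$ is nonnegative and at most $N$, so
$$\operatorname{tr}(N\circ X)^{2h}\le\operatorname{tr}N^{2h}\le1+n\lambda^{2h}\le2.$$
Thus at most $2t^{2h}$ eigenvalues of $N\circ X$ have modulus at least $1/t$. Discarding the others changes every gain by at most $g/t$. Combining clusters smaller than $n/t$ into groups smaller than $2n/t$ loses $O(1/t+\lambda)$, so $t+1$ clusters suffice. The gain now depends only on the cluster sizes and on the sums of the retained eigenvectors over the clusters. After rounding the eigenvectors to an inverse-polynomial grid, dynamic programming lists all attainable values.

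## 4. THEORETICAL ANALYSIS

### 4.1 The Balls algorithm

**Theorem 1.** *For every deterministic carving algorithm there are metric instances on $n$ objects on which its cost is at least $(3-o(1))\,\mathrm{OPT}$.*

*Proof.* Fix a set $W$ of $\ell=\lfloor\sqrt n\rfloor$ objects, and let $B=V\setminus W$. Whichever center is picked, we report distance $1/4$ to the remaining objects of $B$ and $1/2$ to those of $W$.

When the algorithm stops, let $B_0\subseteq B$ and $W_0\subseteq W$ be the objects that were never centers. Let $B_1$ be a largest intersection of $B_0$ with an output cluster. Call an object of $W_0$ *far* if it lies in that cluster. We complete the matrix as follows.

—Every center is at distance $1/4$ from $B_0$ and $1/2$ from $W_0$.

—Distances are $0$ inside $B_0$ and $1/2$ inside $W_0$.

—Far objects are at distance $3/4$ from $B_0$, and the rest of $W_0$ is at distance $1/4$ from $B_0$.

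The objects of $B_0$ have identical rows, and all nonzero distances are $1/4$, $1/2$ or $3/4$. A violation of the triangle inequality would need a far object with a neighbor at distance $1/4$, and there is none. So $X$ is a metric.

We count unordered pairs. Let $r=n-|B_0|\ge\ell$. Call a pair *critical* if it has exactly one end in $B_0$, or if it consists of two centers from $B$. There are
$$P=(n-r)r+\binom{r-\ell}{2}=\Omega(nr)$$
critical pairs. At most $\ell r=o(P)$ other pairs lie outside $B_0$. Making the far objects singletons and merging everything else therefore costs $P/4+o(P)$.

The algorithm pays $3/4$ on every critical pair, with two kinds of exceptions. The first is an object of $B_0$ together with its own center, which accounts for at most $n=o(P)$ pairs. The second is a pair in $(B_0\setminus B_1)\times W_0$, of which there are at most $|B_0\setminus B_1|\,\ell$. If $|B_0|<4\ell$, this number is $o(P)$. Otherwise the loss is made up inside $B_0$, where the algorithm cuts at least $|B_0\setminus B_1|\,|B_0|/4$ pairs of distance zero. Its cost is thus at least $3P/4-o(P)$. □

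### 4.2 The Sampling algorithm

**Theorem 2.** *Let $s\to\infty$ and $s=o(n)$. There are metric instances with $\mathrm{OPT}=O(\log s/\sqrt s)$ on which Sampling, clustering its sample optimally, has cost at least $1/4-o(1)$ with probability $1-o(1)$.*

*Proof.* Let $p=\ln s/\sqrt s$ and $\eta=s^{-3}$. Divide $V$ into sets $A,B,H$ of measures $\frac12-p$, $\frac12-2p$ and $3p$, up to rounding.

—Each pair in $A\times B$ is independently given distance $\frac12-\eta$ with probability $p$.

—Each $z\in H$ is at distance $\frac12-\eta_z$ from all of $A$, where the numbers $\eta_z\in(0,\eta/s)$ are distinct.

—All other pairs are *distant*, with distance $1-2\eta$.

All distances lie in $[\frac12-\eta,1-2\eta]$, so $X$ is a metric. With high probability the singleton clustering costs $O(p)$.

Let the sample contain $a,b,c$ objects of $A,B,H$. Each count has variance at most $s$, so $b\le a<b+c$ with high probability. Since $p$ is far above the threshold $\ln b/b$ for perfect matchings in random bipartite graphs [Erdős and Rényi 1964], the close pairs contain a matching that covers the sampled part of $B$ with high probability. By averaging, we can fix one instance with $\mathrm{OPT}=O(p)$ for which both events have probability $1-o(1)$ over the sample.

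An optimal clustering of the sample maximizes the sum of $1-2X$ over merged pairs. A cluster with a distant pair has negative sum. The close pairs form a bipartite graph between $A$ and $B\cup H$, so the optimum is a matching. One close pair in $A\times B$ is worth more than all matched pairs in $A\times H$ together. Hence the optimum matches all sampled objects of $B$, matches the remaining objects of $A$ into $H$, and leaves some objects of $H$ alone.

Every cluster of size two contains an object of $A$, so it has negative value for each unsampled object of $A$. All those objects therefore join the same cluster, namely the lone $z\in H$ with the largest $\eta_z$. They are pairwise distant, which costs $1/4-o(1)$. □

### 4.3 Arbitrary deterministic algorithms

The next lemma is a rescaled form of Theorem 2.1 of Eskenazis et al. [2026]. We include a short proof which, like theirs, lengthens the answers at frequently queried objects.

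**Lemma 1.** *Fix $h\ge2$ and $\eta>0$. There is $c>0$ such that, for large $n$, any $cn^{1+1/(h-1)}$ adaptive queries can be answered consistently with two metrics $X^-$ and $X^+$, with values in $[0,1]$, such that $X^-=1/(2h)$ and $X^+=1$ on all but $\eta n^2$ ordered pairs.*

*Proof.* Let $M=\lceil\beta n^{1/(h-1)}\rceil$ for a small constant $\beta$. We maintain the graph $\Gamma$ of queried pairs and a level $\ell(v)\ge0$ for each object, initially zero.

On a new query $\{v,w\}$, we add an edge and label its ends with the current levels $i=\ell(v)$ and $j=\ell(w)$. The edge has *length* $2+i+j$ and *reduced length* $1+i+j$. We answer $\min\{1,\operatorname{dist}_\Gamma(v,w)/(2h)\}$. Then we update all levels by
$$\ell(v)=\max_p\big(b(p)-\operatorname{dist}'_\Gamma(p,v)\big),\qquad b(p)=\lfloor\log_M\max\{1,\deg p\}\rfloor,$$
where $\operatorname{dist}'$ uses reduced lengths. Levels never decrease, and across an edge they differ by at most its reduced length.

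At the end let $X^+=\min\{1,\operatorname{dist}_\Gamma/(2h)\}$. Define $X^-$ in the same way, after adding every unqueried pair $\{x,z\}$ as an edge of length $1+\ell(x)+\ell(z)$.

To check consistency, fix a query $\{v,w\}$, and let $\ell$ be the levels just before it. Every edge $\{x,z\}$ has length at least $1+|\ell(x)-\ell(z)|$. An edge added later has length at least $1+\ell(x)+\ell(z)$. A simple $v$–$w$ path that uses a later edge has at least two edges, so its length is at least $2+\ell(v)+\ell(w)$. Later edges therefore do not change the answer.

At most $M^{1+i}$ edges carry label $i$ at any one object. Define the weight of a walk as the sum over its steps of $1+i$, where $i$ is the label at the departing end. At most $(2M)^r$ walks of weight at most $r$ start at a given object.

If $X^+_{vw}<1$, some path between $v$ and $w$ has length at most $2h-1$. In one of its two directions it has weight at most $h-1$. This happens for at most $2n(2M)^{h-1}=O(\beta^{h-1})n^2$ pairs.

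An object of positive level lies within reduced distance $b(p)-1$ of some $p$ with $b(p)\ge1$. Since $b(p)<h$ for large $n$, the number of such objects is at most $\sum_p2^h\deg(p)/M=O(c/\beta)\,n$. Unqueried pairs of objects at level zero have $X^-=1/(2h)$. It remains to choose $\beta$, and then $c$, small enough. □

**Theorem 3.** *Let $h\ge2$, $1\le\rho<2h-1$ and $\varepsilon<(2h-1-\rho)/(4h)$. Every deterministic $(\rho,\varepsilon)$-approximation for Problem 1 makes $\Omega(n^{1+1/(h-1)})$ queries.*

*Proof.* Otherwise apply Lemma 1, and suppose that the output merges a fraction $\theta$ of the ordered pairs. On $X^+$ the optimum is at most $\eta$ and the output costs at least $\theta-\eta$. So $\theta\le\varepsilon+(\rho+1)\eta$.

On $X^-$ the optimum is at most $\frac1{2h}+\eta$ and the output costs at least $1-\frac1{2h}-\theta-\eta$. Together these give
$$\frac{2h-1-\rho}{2h}\le2\varepsilon+(2\rho+2)\eta,$$
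which is false for small $\eta$. □

### 4.4 The Hedge algorithm

**Theorem 4.** *For every $h\ge2$ and $\varepsilon>0$ there are $L$ and $t$ such that Hedge is a $(2g-1,\varepsilon)$-approximation for Problem 1. The ratio is $2h-1$ for $h\ge3$, and $4$ for $h=2$. For fixed $h$ and $\varepsilon$, the algorithm is deterministic, runs in polynomial time, and makes $O(n^{1+1/h})$ nonadaptive queries.*

The observed average $Q(A,B)$ need not be close to $X(A,B)$. However, the two obey mixed triangle inequalities.

**Lemma 2.** *Let $t\to\infty$. For sets whose measures are bounded away from zero, the following hold up to an additive $o(1)$:*
$$Q(A,B)\le X(A,Z)+X(Z,B),\tag{1}$$
$$X(A,Z)\le Q(A,B)+X(B,Z),\tag{2}$$
$$X(A_0,A_h)\le\sum_{i=1}^hQ(A_{i-1},A_i).\tag{3}$$
*In the same sense $Q(A,B)\le1$.*

*Proof.* For $f,f':V\to[0,1]$, the value $f^{\mathsf T}Nf'/n$ is within $\lambda$ of the product of the means of $f$ and $f'$. Multiply each of
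$$X_{vw}\le X(\{v\},Z)+X(Z,\{w\}),\qquad X(\{v\},Z)\le X_{vw}+X(\{w\},Z),\qquad X_{vw}\le1$$
by $N_{vw}/n$, and sum over $A\times B$. This gives everything except (3).

For (3), let $P_i$ be the diagonal indicator matrix of $A_i$. Put $W=P_0NP_1N\cdots NP_h$ and $\pi=\prod_{i=0}^h\mu(A_i)$. The triangle inequality along walks gives
$$\sum_{v,w}W_{vw}X_{vw}\le\sum_{i=1}^h\mathbf 1^{\mathsf T}W^{(i)}\mathbf 1,$$
where $W^{(i)}$ is $W$ with its $i$th factor $N$ replaced by $N\circ X$.

All factors have operator norm at most 1. Replacing the other factors $N$ by $J/n$ shows that the $i$th term on the right is $n\pi Q(A_{i-1},A_i)+o(n)$.

On the left, expand every $N$ as $J/n+E$. The term without $E$ contributes $n\pi X(A_0,A_h)$. A term with both kinds of factor has rank at most one, so its Frobenius norm is at most $\lambda$. The term with only factors $E$ has Frobenius norm at most $\sqrt n\lambda^h\le(2/\sqrt t)^h$. As $\|X\|_F\le n$, these terms contribute $o(n)$. □

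*Proof of Theorem 4.* Choose $L$ with $(4g+1)\delta<\varepsilon$. Suppose that for every $t$ there is an instance on which the guarantee fails. Then $n\ge t$.

In each instance take an optimal clustering, and combine its clusters of measure below $\delta$ into groups of measure below $2\delta$. This gives a clustering $\mathcal C^*=\{C_j\}$ with at most $L+1$ clusters and cost at most $\mathrm{OPT}+2\delta$.

The intersections of output clusters with clusters of $\mathcal C^*$ form a bounded number of *atoms*. Pass to a subsequence on which the atoms are indexed in the same way, with the same numbers $K$, and on which all measures of atoms and all sums of $X$ and $Q$ between atoms converge. From now on we work with the limits and ignore null atoms. Lemma 2 then holds exactly for unions of atoms, and Observation 1 remains valid.

Put $U=1-2gX$ and $\sigma=(2g-2)(1-X)\ge0$. For each pair, let $\Delta$ be the cost of the output minus $2g-1$ times the cost of $\mathcal C^*$:

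| | merged by Hedge | cut by Hedge |
|---|---|---|
| merged by $\mathcal C^*$ | $-(2g-2)X$ | $U$ |
| cut by $\mathcal C^*$ | $1-2g(1-X)$ | $-\sigma$ |

In both rows, merging adds $2X-1\le1$. We will show that $\Delta[V,V]\le3\delta$. The output then costs at most $(2g-1)\mathrm{OPT}+(4g+1)\delta$ in the limit, which is a contradiction.

**Consequences of Step 2:** Let $S$ be large and $A\subseteq S$. Move each object of $A$ independently, with probability $p$, to one new cluster. The expected gain cannot increase in the limit, so
$$G[A,S\setminus A]+(1-p)G[A,A]\ge0.$$
Taking $p=1$ and $p\to0$ gives
$$G[A,S\setminus A]\ge0,\qquad G[A,S]\ge0.\tag{4}$$
In particular $y\ge0$. For a proper nonempty $A\subset S$ we get $Q(A,S\setminus A)\le1/g$, and so, by (2),
$$X(S\setminus A,Z)\le1/g+X(A,Z)\quad\text{for every }Z.\tag{5}$$

Now apply (3) with all intermediate sets equal to $S$. By (4),
$$X(A,B)\le4/5\quad\text{for all }A,B\subseteq S,\quad\text{if }h=2.\tag{6}$$
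Since $y$ is a weighted average of the nonnegative numbers $G(A,S)$ and $G(S\setminus A,S)$, their sum is at least $y$. Thus (3) also gives
$$1-X(A,S\setminus A)\ge(g-1)y/g\quad\text{if }h\ge3.\tag{7}$$

The *cells* of $S$ are the sets $S\cap C_j$. A cell $A$ is *tight* if $X(A,A)<1/g$, and *dominant* if it is tight and $\mu(A)>\mu(S)/2$. Since $X(A,A)\le2X(A,Z)$, a cell with $U(A,Z)>0$ for some $Z$ is tight.

Let $T_j$ be the union of $D\cap C_j$ and all dominant cells contained in $C_j$.

**Pairs across clusters:** Let $S\ne S'$ be large. We show that the pairs of $S\times S'$ outside the sets $T_j\times T_j$ contribute at most zero.

Let the cells $A_j,A_j'$ occupy fractions $a_j,a_j'$ of $S,S'$, and normalize sums by $\mu(S)\mu(S')$. We only need to pay for indices $j$ such that $U_j=U(A_j,A_j')>0$ and the two cells are not both dominant. Both cells are then tight, so one of $a_j,a_j'$ is at most $1/2$. Writing $o_j=(1-a_j)/a_j$ and $o_j'=(1-a_j')/a_j'$, we have $o_j+o_j'\ge1$.

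By (5), and because $g\ge5/2$,
$$\sigma(S\setminus A_j,A_j')\ge(2g-2)\big(1-1/g-X(A_j,A_j')\big)\ge\tfrac95U_j.\tag{8}$$
The same holds for $\sigma(A_j,S'\setminus A_j')$. The total of $\sigma$ over these two rectangles is therefore at least $\frac95(o_j+o_j')a_ja_j'U_j$. We pay the amount $a_ja_j'U_j$ with a fraction
$$\kappa_j=\frac5{9(o_j+o_j')}\le\frac59$$
of this total.

A block $A_i\times A_j'$ with $i\ne j$ is charged only by $i$ and $j$, so it suffices that $\kappa_i+\kappa_j\le1$. If $\kappa_j>1/2$, then $a_j,a_j'>9/19$. Hence $o_i,o_i'>9/10$ and $\kappa_i<25/81<4/9$, as required.

The pairs between $S$ and $D$ are simpler. If $A_j$ is not dominant and $U(A_j,D\cap C_j)>0$, then $a_j\le1/2$. By the argument for (8), the rectangle $(S\setminus A_j)\times(D\cap C_j)$ pays for these pairs. The rectangles for different $j$ are disjoint.

**Clusters without a dominant cell:** We show that $\Delta[S,S]\le\delta\mu(S)^2$. Normalize so that $\mu(S)=1$.

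Suppose that $K=1$. Pairs within a cell have $\Delta\le0$. Between a cell and its complement in $S$, the average of $1-2g(1-X)$ is at most zero. This follows from (6) when $h=2$, and from (7) and $y\ge1/(2g-2)$ when $h\ge3$.

Suppose that $K\ge3$, so that $g\ge3$. The merged pairs have measure $\theta\le1/3$, and hence
$$\Delta[S,S]\le\theta+\sum_ja_jr_j,\qquad r_j=a_jU(A_j,A_j)-(1-a_j)\sigma(A_j,S\setminus A_j).$$
There are two cases.

—If $U(A_j,A_j)\le-\theta$, we use (7), which gives $\sigma(A_j,S\setminus A_j)\ge2y$. So $r_j\le-\min\{\theta,2y\}$.

—Otherwise $X(A_j,A_j)<2/(3g)$. The cell is tight, so $a_j\le1/2$. By (5), $\sigma(A_j,S\setminus A_j)\ge(2g-2)(1-\frac5{3g})\ge\frac{16}9$. Thus $r_j\le\frac12-\frac89<-\theta$.

By Observation 1, $\Delta[S,S]\le\theta-\min\{\theta,2y\}\le\delta$.

**Pairs within a set $T_j$:** Here we replace the unknown distances by observed ones. Write $T=T_j$. Split $T$ into unions of atoms $Y,Z$ of measures $a,b$, and put $\kappa=2ab/(a^2+b^2)\le1$. Three instances of (1) are
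$$Q(Y,Z)\le X(Y,Y)+X(Y,Z),\qquad Q(Y,Y)\le2X(Y,Z),\qquad Q(Y,Y)\le2X(Y,Y).$$
Add them with weights $2\kappa a^2$, $\kappa a^2$ and $(1-\kappa)a^2$. Do the same with $Y$ and $Z$ exchanged. Since $U-G=g(Q-2X)$, the sum says that
$$(U-G)[T,T]+2(U-G)[Y,Z]\le0.$$
If one side of the split is empty, this is just the third instance.

Let $F$ range over the intersections of $T$ with output clusters. Assign each $F$ to $Y$ or $Z$ by a fair coin, and take expectations. We obtain
$$(U-G)[\text{cut pairs of }T]\le\tfrac23\sum_F(G-U)[F,F].$$
Substituting in the first row of the table gives
$$\Delta[T,T]\le G[T,T]-\sum_F\Big(1-\tfrac g3Q+\big(\tfrac{2g}3-2\big)X\Big)[F,F].$$
For $h\ge3$ we use $X(F,F)\ge Q(F,F)/2$, from (1). For $h=2$ we use $X(F,F)\le2Q(F,F)$, from (3). With $\gamma=1$ in the first case and $\gamma=3/2$ in the second,
$$\Delta[T,T]\le G[T,T]-\sum_F(1-\gamma Q)[F,F].\tag{9}$$

The merged pairs in $D$ have measure at most $\delta$. Each contributes at most 1, either to the last sum of (9) or as a pair cut by $\mathcal C^*$. The remaining pairs of $D\times D$ outside the sets $T_j\times T_j$ have $\Delta=-\sigma\le0$. We set aside $\delta$ for these terms.

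**Clusters with a dominant cell:** Let $S$ have dominant cell $A$, and let $B=S\setminus A$. Let $\Gamma_S=G[B,B]$ if $K=1$. If $K\ge3$, let $\Gamma_S$ be the sum of $G[B',B']$ over the cells $B'\subseteq B$.

Compare $\mathcal P$ with the partition that consists of the sets $T_j$, the large clusters without a dominant cell, and the sets $B$ or their cells. The clusters of $\mathcal P$ inside $D$ have total gain at most $\delta$. Hence
$$\sum_jG[T_j,T_j]\le\delta+\sum_S\big(G[S,S]-\Gamma_S\big),\tag{10}$$
where $S$ ranges over the clusters with a dominant cell. By (9) and (10), what remains to be charged to $S$ is
$$R=G[S,S]-\Gamma_S-\sum_{F\subseteq A}(1-\gamma Q)[F,F]+\Delta\big[(S\times S)\setminus(A\times A)\big].$$
We show that $R\le0$. Normalize so that $\mu(S)=1$, and let $a=\mu(A)>1/2$ and $b=1-a$. Terms involving $B$ vanish if $b=0$. By (2) and tightness,
$$X(A,B)\le Q(A,B)+1/g\le2/g.\tag{11}$$

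Suppose first that $K=1$. Then
$$R=a^2(\gamma-g)Q(A,A)+2ab\big(G(A,B)+\Delta(A,B)\big)+\Delta[B,B].$$
The first term is nonpositive. By (11), $\Delta(A,B)\le5-2g-2G(A,B)$. So, by (4), the second term is at most $2ab(5-2g)$.

—If $h=2$, this bound is zero, and $\Delta[B,B]\le0$ by (6).

—If $h\ge3$, the bound is at most $-2ab$, while $\Delta[B,B]\le b^2\le2ab$.

Suppose now that $K\ge3$, so that $\gamma=1$. By Step 4 and Observation 1, the sum of $1-Q$ over all merged pairs of $S$ is at least $\theta(1-q)\ge y=G[S,S]$. The merged pairs with an end in $B$ have measure at most $2\theta b$. As $Q\ge0$,
$$G[S,S]-\sum_{F\subseteq A}(1-Q)[F,F]\le2\theta b.$$
By (1), each cell $B'\subseteq B$ has $U[B',B']\le G[B',B']$. By (11), $\sigma(A,B)\ge(2g-2)(1-2/g)\ge4/3$. Charging 1 more for each merged pair, we get
$$\Delta\big[(S\times S)\setminus(A\times A)\big]\le\Gamma_S-\tfrac83ab+2\theta b.$$
Therefore $R\le4\theta b-\frac83ab\le0$, because $\theta\le1/3$ and $a>1/2$.

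**Adding up:** The only positive terms are $\delta$ from the clusters without a dominant cell, $\delta$ from the merged pairs in $D$, and $\delta$ from (10). Thus $\Delta[V,V]\le3\delta$. □

**Corollary 1.** *Let $\rho\ge1$ with $\rho\notin[3,4)$, let $h=\lfloor(\rho+1)/2\rfloor$, and let $0<\varepsilon<(2h+1-\rho)/(4h+4)$. The deterministic query complexity of $(\rho,\varepsilon)$-approximation for Problem 1 is $\Theta(n^{1+1/h})$.*

*Proof.* The lower bound is Theorem 3 with $h+1$ in place of $h$. The upper bound is Theorem 4 if $h\ge2$. If $h=1$, read the whole matrix and search exhaustively. □

### 4.5 Instances that come from clusterings

Gionis et al. note that Problem 1 is more general than clustering aggregation. The next observation shows that the difference matters for queries. Its mechanism is known from work on expander sampling [Barhum et al. 2007; Bhattacharjee et al. 2024].

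**Observation 2.** *If $X_{vw}$ is the fraction of some input clusterings that separate $v$ and $w$, then $O(n/\varepsilon^2)$ fixed queries suffice for a deterministic $(1,\varepsilon)$-approximation, disregarding running time.*

*Proof.* Let $E=N-J/n$. For any set $S$, the value $\mathbf 1_S^{\mathsf T}(E\circ(1-X))\mathbf 1_S$ is the average, over the input clusterings, of $\sum_C\mathbf 1_{S\cap C}^{\mathsf T}E\,\mathbf 1_{S\cap C}$. Its modulus is therefore at most $\lambda|S|$.

Up to a constant independent of $\mathcal C$, the cost is $\sum_{S\in\mathcal C}\big(\mu(S)^2-2(1-X)[S,S]\big)$. The queries estimate this within $2\lambda$, for all $\mathcal C$ simultaneously. Take $k=\lceil64/\varepsilon^2\rceil$ and minimize the estimate. □

## 5. RELATED WORK

With access to the whole matrix, the factor 3 has long been improved. Ailon et al. [2008] obtain ratio 2 in expectation, van Zuylen and Williamson [2009] obtain it deterministically, and Chawla et al. [2015] reach $3/2$. For aggregation instances, Azgor et al. [2026] give a randomized 1.21-approximation.

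The pivoting algorithm of Ailon et al. is a randomized carving algorithm, so Theorem 1 separates deterministic from randomized carving. Fischer et al. [2025] show that no choice of pivots beats 3 on graphs with $\pm1$ labels. In their result the cluster of a pivot is prescribed, and the instance is not metric. Davies et al. [2026] study metric instances online.

Query complexity has been studied for randomized algorithms on $\pm1$ graphs [Bonchi et al. 2013; Bressan et al. 2019]. There, $\Theta(n/\varepsilon^2)$ queries are necessary and sufficient for additive error $\varepsilon n^2$ [Bressan et al. 2019; Garg et al. 2026]. We know of no earlier deterministic trade-off for metric correlation clustering.

The closest work concerns simpler metric problems. For the 1-median, ratio $2h$ is the best that is possible deterministically with $O(n^{1+1/h})$ queries [Chang 2015]. For the average distance, Barhum et al. [2007] achieve ratio $2h$ by routing pairs along short paths of queried edges, which is the idea behind (3). Eskenazis et al. [2026] prove the matching lower bound. An estimate of the average distance does not determine a good partition, and our instances admit no deterministic subquadratic estimate of the optimal cost within a finite factor and small additive error, as the example in Section 1 shows. The new ingredients in Theorem 4 are the splitting of weak clusters and the charging argument through dominant cells.

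## 6. CONCLUDING REMARKS

We showed that Balls is optimal among deterministic carving algorithms, and that Sampling can fail on metric instances even with a large, optimally clustered sample. We also determined the deterministic query complexity, under a small additive error, for every ratio outside $[3,4)$.

The natural remaining question is whether ratio 3 can be achieved with $O(n^{3/2})$ queries. Our results place the best ratio for that budget between 3 and 4. In addition, the limit argument in Theorem 4 gives no explicit dependence on $\varepsilon$, and a quantitative version would be useful.
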